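# Gradient Learning at a Fixed Bandwidth: The Designs That Allow Exact Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient learning selects variables by fitting locally weighted slopes and keeping those that are not identically zero. Its theory lets the bandwidth tend to zero, whereas its implementations keep the bandwidth comparable to the spread of the data. This article determines when the bandwidth need not vanish. The usual pairwise loss turns out to be unsuitable: for a continuous design and a non-affine regression function, its minimizer retains every variable, except at a discrete set of bandwidths. Once a local intercept is added, the answer depends on the design, and we classify all designs for which selection is exact for every regression function. They are independent products of single variables, Gaussian vectors and explicit discrete blocks. The only discrete blocks that work at more than one bandwidth are binary pairs and categorical variables coded by a tree. For smooth positive densities we also prove a gap theorem: the worst-case spurious slope of a noise variable is of order four, six or eight in the bandwidth, or is exactly zero. Finally, a kernel group Lasso with a fixed bandwidth is shown to be selection consistent on precisely the classified designs, with no smoothness assumption on the regression function.

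**Keywords:** bandwidth, group Lasso, learning gradients, local linear regression, natural exponential family, variable selection

## 1. Introduction

Deciding which covariates enter a regression function is a basic step in data analysis, and it is desirable to take this step without committing to a linear or additive model. Gradients offer a way to do so, since a function does not vary along a coordinate that it does not use.

Several methods have been built on this observation. Mukherjee and Zhou (2006) estimate the gradient through a locally weighted pairwise loss, and Ye and Xie (2012) add a sparsity penalty. Yang, Lv and Wang (2016) use a coefficient-based adaptive group Lasso and study its selection consistency. Local linear slopes play a similar role in Xia et al. (2002) and Bertin and Lecué (2008). These analyses assume a smooth regression function and a small bandwidth. Methods that differentiate a kernel estimate (Rosasco et al., 2013; He et al., 2021) avoid local weights, but their selection guarantees place the regression function in a smooth reproducing kernel Hilbert space (RKHS).

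In practice the bandwidth is not small. Yang, Lv and Wang (2016) prove that the population minimizer of their loss approaches the gradient as the bandwidth shrinks, but their experiments set it by the median pairwise distance, which does not shrink. At such a bandwidth the fitted slopes do not estimate the gradient. Selection, however, requires only that they have the same zero components as the gradient. It is natural to ask when they do.

Some sufficient conditions are known. Global least squares ignores noise variables under a linearity condition on the design (Li and Duan, 1989), although it can miss nonlinear effects. Locally weighted surrogate models ignore unused features when the features are sampled independently (Garreau and von Luxburg, 2020). Gaussian local laws can be handled by Stein's identity, which Yuan et al. (2023) exploit by reweighting with the design density. Independence and Gaussianity also serve as sufficient conditions in the kernel model of Ruan et al. (2025). To our knowledge, no necessary and sufficient description of the designs is available.

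This article gives such a description. With a free local intercept, the slopes have the right zero components for all regression functions if and only if the design splits into independent blocks of three explicit types. No density, moment or support condition is imposed. Among designs with a density, the two known mechanisms, independence and Gaussianity, are the only ones. Among discrete designs there are others, including the dummy and ordinal codings of a categorical variable.

Three further results complete the picture. First, we characterize when one given variable is treated correctly, and show that otherwise its spurious slope can have only three orders of magnitude. Second, the intercept is indispensable, as the pairwise loss typically retains all variables even under an independent Gaussian design. Third, the classification is attained by a convex estimator that does not know the design and allows any square integrable regression function.

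The classification uses the notion of a cut in a natural exponential family (Barndorff-Nielsen and Koudou, 1995), whose equivalence with linear regression appears in Bar-Lev and Pommeret (2003). The closest mathematical result is due to Bar-Lev et al. (1994), who classify the families in which each single coordinate is a cut. Variable selection requires every subvector to be a cut. We rederive the part of their result that is needed and then determine which families meet the stronger requirement.

Section 2 introduces the two losses and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Fixed-bandwidth variable selection

### 2.1 Preambles

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,y)$, where
$$y=f(X)+\epsilon,\qquad E(\epsilon\mid X)=0,$$
and $X$ has law $\rho$ on $\mathbb R^p$ with $p\ge2$. Write $x_{-l}$ for $x$ without its $l$-th coordinate. Variable $l$ is *informative* if $f$ is not $\rho$-almost surely equal to a function of $x_{-l}$. Let $\mathcal A^*$ be the set of informative variables.

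Fix $\tau>0$ and put $w(x,u)=e^{-\|x-u\|^2/\tau^2}$. The pairwise error of gradient learning is
$$\mathcal E(g)=E\,w(X,X')\{y-y'-g(X)^T(X-X')\}^2,\tag{1}$$
where $(X',y')$ is an independent copy of $(X,y)$. Denote its minimizer over all measurable functions by $g^0$.

Let $E_x$ denote expectation when $U$ has the local law $\rho_x(du)\propto w(x,u)\rho(du)$. Let $C(x)$ be the covariance matrix of this law and $\delta(x)=E_xU-x$. The local least squares slope with a free intercept is
$$\beta(x)=C(x)^{-1}\operatorname{Cov}_x\{U,f(U)\}.\tag{2}$$
The error of this local fit at $x$ is $r(x)=E_xf(U)-\beta(x)^T\delta(x)-f(x)$. The normal equations of (1) read $(C+\delta\delta^T)g^0=(C+\delta\delta^T)\beta+r\delta$, and therefore
$$g^0=\beta+\frac{r\,C^{-1}\delta}{1+\delta^TC^{-1}\delta}.\tag{3}$$
The last term arises because (1) forces the local plane through the point $(x,f(x))$.

Let $\mathcal A_\tau=\{l:\beta_l\not\equiv0\text{ on }\mathbb R^p\}$. Since $\beta_l$ is real analytic, it vanishes identically as soon as it vanishes on a set of positive Lebesgue measure. We call variable $l$ *safe at $\tau$* if $\beta_l\equiv0$ for every bounded measurable $f$ that depends only on $x_{-l}$. The design is *exact at $\tau$* if all its variables are safe.

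### 2.2 Intercept-based formulation

Choose centers $z_i=x_i$ if $\rho$ has a density. In general one may take $z_i=x_i+\xi_i$ with independent standard Gaussian $\xi_i$. We use only that the triples $(x_i,y_i,z_i)$ are i.i.d. and that the law $\varpi$ of $z_i$ has a density.

Let $K$ be a fixed Gaussian kernel, and put $w_{ij}=w(z_i,x_j)$ and $g_l=\sum_{k=1}^n\alpha_k^{(l)}K(\cdot,z_k)$. We add intercepts to the coefficient-based formulation of Yang, Lv and Wang (2016) and solve
$$\min_{a,\alpha}\ \frac1{n^2}\sum_{i,j=1}^nw_{ij}\{y_j-a_i-g(z_i)^T(x_j-z_i)\}^2+\lambda_n\sqrt n\sum_{l=1}^p\frac{\|\alpha^{(l)}\|}{T_l}.\tag{4}$$
For any minimizer, the selected set is $\widehat{\mathcal A}=\{l:\hat\alpha^{(l)}\ne0\}$.

The $T_l$ provide adaptive weights in the sense of Zou (2006). With $\phi_j(z)=(1,(x_j-z)^T)^T$, indexed from $0$ to $p$, set
$$\hat G(z)=\frac1n\sum_jw(z,x_j)\phi_j(z)\phi_j(z)^T,\qquad \hat h(z)=\frac1n\sum_jw(z,x_j)\phi_j(z)y_j.$$
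Let $\hat D_l(z)$ be the determinant of $\hat G(z)$ with column $l$ replaced by $\hat h(z)$, and take $T_l=\{n^{-1}\sum_i\hat D_l(z_i)^2\}^{1/2}$. If $T_l=0$, the block $\alpha^{(l)}$ is set to zero.

### 2.3 Computing algorithm

The intercepts can be eliminated. Let $\bar x_i=\sum_jw_{ij}x_j/\sum_jw_{ij}$ and $\mathbf K_i=(K(z_i,z_k))_{k\le n}$. Up to a constant, the loss in (4) minimized over $a$ is $-\alpha^T\mathbf U+\frac12\alpha^T\mathbf M\alpha$, where
$$\mathbf U=\frac2{n^2}\sum_{i,j}w_{ij}y_j(x_j-\bar x_i)\otimes\mathbf K_i,\qquad 
\mathbf M=\frac2{n^2}\sum_{i,j}w_{ij}(x_j-\bar x_i)(x_j-\bar x_i)^T\otimes\mathbf K_i\mathbf K_i^T.$$
This is a group Lasso of the same size as for the pairwise loss, and the blockwise descent of Yang and Zou (2015) applies.

## 3. Selection theory

The dimension $p$ is fixed. Assumption A1 is in force throughout, and the others are used only where stated.

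**Assumption A1.** The law $\rho$ is not concentrated on an affine hyperplane, and $Ey^2<\infty$.

**Assumption A2.** The law $\rho$ has a Lebesgue density.

**Assumption A3.** The law $\rho$ has density $e^{-V}$ with $V\in C^\infty(\mathbb R^p)$.

Assumption A1 makes $C(x)$ invertible. The local laws have moments of all orders, whatever the tails of $\rho$.

**Lemma 1** *Variable $l$ is safe at $\tau$ if and only if $E_x(U_l\mid U_{-l})$ is an affine function of $U_{-l}$ for every $x$. In that case, for every $f\in L^2(\rho)$, we have $l\in\mathcal A_\tau$ if and only if $l\in\mathcal A^*$.*

Thus a variable that is never falsely included is also never missed, even when it acts only through interactions.

A *tree code* is a set of $q+1$ points of $\{0,1\}^q$ that are the vertices of a tree made of edges of the cube, with exactly one edge in each coordinate direction. A star gives the dummy coding $\{0,e_1,\dots,e_q\}$ of a categorical variable. A path gives the ordinal coding $\{0,e_1,e_1+e_2,\dots\}$, and other trees code hierarchical categories.

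**Theorem 2** *The design is exact at $\tau$ if and only if its coordinates can be partitioned into independent blocks, each of which is one of the following:*

*(i) a single variable with any distribution;*

*(ii) a Gaussian vector;*

*(iii) a vector of dimension $q\ge2$ with law $\rho_B$ such that the law proportional to $e^{-\|u\|^2/\tau^2}\rho_B(du)$ becomes a convolution power $\nu^{*N}$ after an increasing affine change of each coordinate. Here $N\ge1$ is an integer, $\nu$ is a law on $\{0,1\}^q$, and either $q=2$ or the support of $\nu$ is a tree code.*

*Moreover, the following are equivalent: the design is exact at two different bandwidths; it is exact at all bandwidths; it has such a partition with $N=1$ in every block of type (iii).*

When $N=1$, condition (iii) restricts only the support. The block is then any pair of two-valued variables, or any tree-coded categorical variable. Under Assumption A2 only types (i) and (ii) occur, so that exactness at one bandwidth implies exactness at all.

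The next two theorems concern one variable and allow the others to depend on each other in any way.

**Theorem 3** *Under Assumption A2, variable $l$ is safe at all bandwidths in some open interval if and only if either $X_l$ is independent of $X_{-l}$, or $X_l=a+b^TX_{-l}+\sigma Z$ with $Z$ standard normal and independent of $X_{-l}$. It is then safe at every bandwidth.*

Under Assumption A3, write $\nabla_{-l}$ for the gradient in $x_{-l}$, put $\gamma=\nabla_{-l}\partial_lV$, and define the symmetric matrices
$$H_1=-\nabla_{-l}^2\,\partial_lV,\qquad H_2=\partial_l(\gamma\gamma^T),\qquad H_3=-(\partial_l^3V)\,\gamma\gamma^T.$$

**Theorem 4** *Suppose Assumption A3 holds. If $H_1,H_2,H_3$ all vanish identically, then variable $l$ is safe at every bandwidth. Otherwise, let $k$ be the smallest index with $H_k\not\equiv0$. For every $f\in C^2\cap L^2(\rho)$ depending only on $x_{-l}$ and every $x$, as $\tau\to0$,*
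$$\beta_l(x)=\frac12\Big(\frac{\tau^2}2\Big)^{k+1}\operatorname{tr}\{H_k(x)\nabla_{-l}^2f(x)\}+o(\tau^{2k+2}).$$
*In all cases, for such $f$,*
$$g_l^0(x)=-\frac{\tau^2}4\,\partial_lV(x)\,\Delta f(x)+o(\tau^2).$$

The Hessian of $f$ at a point can be chosen freely, so the worst-case order of the spurious slope is exactly $\tau^4$, $\tau^6$ or $\tau^8$. If it is $o(\tau^8)$ for all such $f$ and $x$, it is zero at every bandwidth. For the pairwise loss the order is $\tau^2$. The next result shows that this loss fails for every non-affine $f$, and not only in the worst case.

**Theorem 5** *Suppose Assumption A2 holds, $E\|X\|^2<\infty$, and $f$ is not almost surely affine. There is a set $\mathcal T$, with finitely many points in each interval $[\varepsilon,\infty)$, $\varepsilon>0$, such that for $\tau\notin\mathcal T$ no component of $g^0$ vanishes $\rho$-almost everywhere. At such a bandwidth, any estimator with $\mathcal E(\hat g)\to\mathcal E(g^0)$ in probability selects all $p$ variables with probability tending to one.*

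Theorem 5 does not concern vanishing bandwidths, or penalties strong enough to keep the risk away from its minimum. It shows that at a fixed bandwidth, minimizing the pairwise risk and discarding noise variables are conflicting goals. The estimator (4) removes the conflict on all exact designs.

**Theorem 6** *Fix $\tau>0$, and let $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Then $P(\widehat{\mathcal A}=\mathcal A_\tau)\to1$. Consequently every safe variable is classified correctly with probability tending to one, and $P(\widehat{\mathcal A}=\mathcal A^*)\to1$ for every $f\in L^2(\rho)$ if and only if the design has the form given in Theorem 2.*

The regression function may be discontinuous, and the design may be unbounded or partly discrete. The tuning range does not depend on $p$, and the block structure need not be known.

## 4. Examples

**Example 1.** Take $X\sim N(0,I_p)$ and $f(x)=(2x_1-1)(2x_2-1)$, as in the second simulation of Yang, Lv and Wang (2016). With $\kappa=\tau^2/(2+\tau^2)$, the local law is $N((1-\kappa)x,\kappa I_p)$. Hence $\beta(x)=\nabla f((1-\kappa)x)$ and $r(x)=-4\kappa^2x_1x_2$. For every noise variable $l\ge3$, (3) gives
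$$\beta_l(x)=0,\qquad g_l^0(x)=\frac{4\kappa^2x_1x_2x_l}{1+\kappa\|x\|^2}.$$

**Example 2.** Three of the four designs simulated in that article are exact: the independent uniform, the independent Gaussian and the equicorrelated Gaussian. The fourth adds a common uniform factor to independent uniforms. It neither factorizes nor is Gaussian, so it is exact at no bandwidth. The same holds for multivariate $t$ laws and the uniform law on a ball, although these are elliptical.

**Example 3.** Let $p=2$, $l=1$ and $f(x)=x_2^2$. All three orders in Theorem 4 occur.

| $V(x)$, up to a constant | $k$ | Leading term of $\beta_1(x)$ |
|---|---|---|
| $x_1^2+x_1^2x_2^2+x_2^2$ | 1 | $-x_1\tau^4$ |
| $x_1^4+x_1^2x_2+x_2^2$ | 2 | $x_1\tau^6$ |
| $x_1^4+x_1x_2+x_2^2$ | 3 | $-\frac32x_1\tau^8$ |

## 5. Summary

This article characterizes the designs under which locally weighted slopes select the right variables without a vanishing bandwidth. A local intercept is needed, and the dependence among the covariates must be Gaussian or of one explicit discrete form. For these designs a convex kernel method is selection consistent without any smoothness of the regression function. The consistency statement is pointwise in the distribution, with a fixed dimension and a deterministic bandwidth. Uniform guarantees in growing dimension would need lower bounds on the smoothed signal, which are not pursued here.

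## Appendix A. Technical proofs

Let $\mu(du)\propto e^{-\|u\|^2/\tau^2}\rho(du)$. Put $\Lambda(\theta)=\log\int e^{\theta^Tu}\mu(du)$ and $\mu_\theta(du)=e^{\theta^Tu-\Lambda(\theta)}\mu(du)$. Then $\rho_x=\mu_{2x/\tau^2}$, so the local laws are exactly the exponential tilts of $\mu$. They all have the same null sets as $\rho$.

**Proof of Lemma 1:** Fix a tilt. For a function $h$, let $R_h$ be its residual after least squares projection on the affine functions of $U_{-l}$. Put $\zeta=R_{U_l}$ and $\eta(v)=E_\theta(U_l\mid U_{-l}=v)$, so that $E_\theta(\zeta\mid U_{-l})=R_\eta$. The formula for a partial regression coefficient gives
$$\beta_l=\frac{E_\theta(f\zeta)}{E_\theta\zeta^2},\qquad\text{and}\qquad\beta_l=\frac{E_\theta(R_fR_\eta)}{E_\theta\zeta^2}\quad\text{if } f=f(u_{-l}).\tag{5}$$
If $\eta$ is affine, the second expression is zero. Conversely, taking $f=\operatorname{sign}R_\eta$ shows that safety forces $R_\eta=0$. This proves the first assertion.

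Write $\theta=(s,\theta')$ with $s=\theta_l$, and let $k_v(s)=\log E_\mu(e^{sU_l}\mid U_{-l}=v)$. For almost every $v$ this is finite and analytic on $\mathbb R$, and $\eta(v)=k_v'(s)$. If $l$ is safe, then on one set of $v$ of full measure we have $k_v'(s)=a(s)+b(s)^Tv$ for all rational $s$. Evaluating at $p$ affinely independent points of that set expresses $a$ and $b$ as fixed linear combinations of analytic functions. The identity therefore extends to all $s$, and integration gives
$$k_v(s)=A(s)+B(s)^Tv,\tag{6}$$
with $A'=a$, $B'=b$, $A(0)=0$ and $B(0)=0$. Conversely, (6) implies safety. By uniqueness of Laplace transforms, (6) is equivalent to
$$\Lambda(s,\theta')=A(s)+\Lambda(0,\theta'+B(s)).\tag{7}$$
It also shows that under $\mu_\theta$, the law of $U_{-l}$ is the tilt by $\theta'+B(s)$ of its law under $\mu$.

Now let $l$ be safe. If $l\notin\mathcal A^*$, then $\beta_l\equiv0$ by (5). Suppose conversely that $\beta_l\equiv0$. Put $F_v(s)=E_\theta(f\mid U_{-l}=v)$, which does not depend on $\theta'$. Since $\zeta=U_l-\eta(U_{-l})$, we have $E_\theta(f\zeta\mid U_{-l}=v)=F_v'(s)$. For each $s$, the function $v\mapsto F_v'(s)$ thus integrates to zero against every tilt of the law of $U_{-l}$, and so vanishes almost everywhere.

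Using rational $s$ and continuity, $F_v$ is constant for almost every $v$. That is, $E_\mu[\{f-F_v(0)\}e^{sU_l}\mid U_{-l}=v]=0$ for all $s$. Uniqueness of Laplace transforms gives $f=F_{U_{-l}}(0)$ almost surely. All these transforms are finite because $f\in L^1(\rho)$. ■

Call a law *linear* if it is not concentrated on a hyperplane, has all exponential moments, and under every tilt the regression of each coordinate on the others is affine. By the preceding proof, the last property is equivalent to (6), or to (7), for every $l$.

**Proposition 7** *Let $\mu$ be a law that is not concentrated on a hyperplane and satisfies $\int e^{c_0\|u\|^2}d\mu<\infty$ for some $c_0>0$. Then $\mu$ is linear if and only if it is a product of univariate laws, Gaussian laws, and coordinatewise affine images of laws $\nu^{*N}$ as in Theorem 2(iii).*

**Proof of Proposition 7:** We begin with sufficiency. Univariate and Gaussian laws are linear. For $\nu$ as in (iii), deleting a coordinate leaves an affinely independent support. Indeed, for $q=2$ it leaves $\{0,1\}$, and for a tree code it contracts one edge and leaves a tree code. Every function on such a support is affine, so $\nu$ is linear. Convolution powers preserve (7), and products and coordinatewise affine maps preserve linearity.

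Necessity takes five steps. Steps 2 and 3 recover the case of Bar-Lev et al. (1994) that we need, and the differential equation in Step 2 is that of Morris (1982).

*Step 1: marginals and blocks.* Let $h$ be a bounded function of a subvector $U_S$. By (5), under every tilt its best affine predictor from $U$ involves only $U_S$. This is then also its best affine predictor from $U_{S\cup\{l\}}$, for any $l\notin S$. By Lemma 1, every marginal of $\mu$ is therefore linear. Deleting coordinates one at a time and using the remark after (7), the law of any subvector under $\mu_\theta$ is a tilt of its law under $\mu$.

Join $j$ and $l$ by an edge if $U_j$ and $U_l$ are dependent under $\mu$. If they are not joined, they are independent under every $\mu_\theta$, so $\partial_j\partial_l\Lambda\equiv0$. Hence $\Lambda$ is a sum over the connected components of this graph, and these components form the finest partition into independent blocks. We may assume that the graph is connected, with $q\ge2$ vertices.

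*Step 2: one-dimensional marginals.* The means of the tilts of $U_j$ fill an open interval $I_j$, and the variance is an analytic function $\mathcal V_j$ of the mean. Suppose $U_1$ and $U_2$ are dependent, and apply (6) to their joint law with $l=1$. Then $b\not\equiv0$. Under a tilt with first parameter $s$, the means satisfy $m_1=a(s)+b(s)m_2$, and the variance decomposition reads
$$\mathcal V_1\{a(s)+b(s)m_2\}=a'(s)+b'(s)m_2+b(s)^2\mathcal V_2(m_2),\qquad m_2\in I_2.$$
Differentiating twice in $m_2$ gives $\mathcal V_1''(m_1)=\mathcal V_2''(m_2)$ whenever $b(s)\ne0$. The map from tilts to means is open, so this holds on a rectangle and both sides are constant there. By analyticity and connectedness, all the $\mathcal V_j$ are polynomials of degree at most two with a common coefficient $c$ of $m^2$.

Let $k$ be the cumulant generating function of $U_j$. The tail condition gives $k(s)\le s^2/(4c_0)+O(1)$, and $m=k'$ solves $m'=\mathcal V_j(m)$ on all of $\mathbb R$. In particular, any finite endpoint of $I_j$ is a root of $\mathcal V_j$. There are three cases.

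- If $c>0$, then $I_j$ is unbounded, since $\mathcal V_j$ is negative between two roots. The solution then explodes in finite time, which is impossible.
- If $c=0$, then $k''(s)=k''(0)e^{c_1s}$ for some $c_1$. The growth bound forces $c_1=0$, so $\mathcal V_j$ is constant.
- If $c<0$, then $I_j$ is the interval between the roots. Put $N=-1/c$ and map $I_j$ increasingly and affinely onto $(0,N)$, which leaves $c$ unchanged. Then $m'=m(1-m/N)$, so $e^{k(s)}=(1-\pi+\pi e^s)^N$ for some $\pi\in(0,1)$. This function is entire, and its logarithmic derivative has residue $N$ at each zero of $1-\pi+\pi e^s$. Hence $N$ is an integer and $U_j$ is binomial.

*Step 3: the joint law.* If $c=0$, every $\partial_j^2\Lambda$ is constant, so $\Lambda$ is a polynomial. Its mixed second derivatives are covariances, which are bounded by the Cauchy–Schwarz inequality and hence constant. Thus $\mu$ is Gaussian.

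If $c<0$, every coordinate is binomial with $N$ trials under every tilt. Therefore $P(z)=\exp\{\Lambda(\log z)/N\}$ is affine in each $z_j$ on $(0,\infty)^q$. It follows that $P(z)=\sum_{u\in\{0,1\}^q}\nu(u)z^u$ with real coefficients summing to one. Taking $N$-th roots of the exponential of (7) and comparing coefficients gives
$$\nu(0,v)+e^s\nu(1,v)=e^{A(s)/N+B(s)^Tv}\{\nu(0,v)+\nu(1,v)\}.$$
The term in braces is a coefficient of the corresponding polynomial for a marginal of dimension $q-1$. If it is nonnegative, letting $s\to\pm\infty$ shows that $\nu(0,v)$ and $\nu(1,v)$ are nonnegative. All marginals are linear, so induction on their dimension gives $\nu\ge0$. Thus $\mu=\nu^{*N}$. Since $\nu$ has cumulant generating function $\Lambda/N$, it is linear and has the same graph as $\mu$. It remains to treat $q\ge3$.

*Step 4: binary triples.* Let $(U_1,U_2,U_3)$ be a marginal of $\nu$, and suppose $(U_1,U_2)$ takes all four values. We claim that one of the three variables is independent of the other two jointly.

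Put $\pi_{ij}=P(U_3=1\mid U_1=i,U_2=j)$. By (6), with $z=e^s-1$,
$$(1+\pi_{00}z)(1+\pi_{11}z)=(1+\pi_{01}z)(1+\pi_{10}z).$$
So the multisets $\{\pi_{00},\pi_{11}\}$ and $\{\pi_{01},\pi_{10}\}$ agree, and $\pi_{ij}$ depends on only one index. After relabeling, $U_2$ and $U_3$ are conditionally independent given $U_1$.

The pair $(U_2,U_3)$ then also takes four values. By the same argument, the conditional odds of $U_1=1$ given $(u_2,u_3)$ depend on only one of $u_2,u_3$. These odds are a positive constant times $L_2(u_2)L_3(u_3)$, where
$$L_j(u)=\frac{P(U_j=u\mid U_1=1)}{P(U_j=u\mid U_1=0)}\in[0,\infty].$$
Both values of $L_2$ are positive and finite. So is at least one value of $L_3$, because $(U_1,U_3)$ is not concentrated on a line. Hence $L_2$ or $L_3$ is constant, and the corresponding variable is independent of $U_1$. Together with the conditional independence, this proves the claim.

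Thus in a connected triple no pair takes four values. An independent pair takes four values, so every connected triple is a triangle. The connected graph is therefore complete, and since $q\ge3$, no pair of coordinates takes four values.

*Step 5: trees.* We show that a set $S\subset\{0,1\}^q$ that affinely spans $\mathbb R^q$, and on which no pair of coordinates takes four values, is a tree code. This is a form of the compatibility theorem of Buneman (1971).

The case $q=1$ is clear. By induction, the projection of $S$ on the first $q-1$ coordinates is a tree code, with $q$ points. Since $|S|\ge q+1$, some vertex $v$ has both lifts $(v,0),(v,1)$ in $S$. Removing $v$ leaves one branch for each edge at $v$. If that edge has direction $i$, every vertex of its branch differs from $v$ in coordinate $i$. The last coordinate must be constant over the points of $S$ above this branch, for otherwise the pair $(i,q)$ would take four values. Hence $S$ is obtained by replacing $v$ with an edge in direction $q$ and attaching each branch to one end of it. This is a tree code. ■

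**Proof of Theorem 2:** By Lemma 1, $\rho$ is exact at $\tau$ if and only if $\mu$ is linear. Proposition 7 applies with $c_0=\tau^{-2}$. The laws $\mu$ and $\rho$ factorize over the same partitions, and a block of one is Gaussian if and only if the same block of the other is. This proves the first assertion.

Conditions (i), (ii), and (iii) with $N=1$ do not involve $\tau$. It remains to show that exactness at $\tau_1\ne\tau_2$ forces $N=1$. Take a block of type (iii) in the finest independent partition. Its support determines $N$, the affine normalization and the support of $\nu$, because $u\in\{0,1\}^q$ is charged by $\nu$ exactly when $Nu$ is charged by $\nu^{*N}$. These are therefore common to both bandwidths.

The support of $\nu$ contains an edge $\{u,u+e_l\}$ of the cube. At bandwidth $\tau_i$, the mass of $Nu+ke_l$ is
$$\binom Nk\nu_i(u)^{N-k}\nu_i(u+e_l)^k,\qquad k=0,\dots,N.$$
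The logarithm of the ratio of the two masses is thus affine in $k$. By the definition of $\mu$, it is also a quadratic in $k$ whose leading coefficient is a nonzero multiple of $\tau_1^{-2}-\tau_2^{-2}$. This is possible only if $N=1$. ■

**Proof of Theorem 3:** In both listed cases $E_x(U_l\mid U_{-l})$ is affine for all $x$ and $\tau$, so Lemma 1 gives sufficiency.

For necessity, put $t=\tau^2/2$ and $s=x_l$. Let $p_v(\cdot,t)$ be the density of the conditional law of $X_l$ given $X_{-l}=v$, convolved with $N(0,t)$. With $\psi_v=\partial_s\log p_v$ we have
$$E_x(U_l\mid U_{-l}=v)=s+t\psi_v(s,t).$$
As in the derivation of (6), safety on an interval gives $\psi_v=a(s,t)+b(s,t)^Tv$ with smooth $a$ and $b$. This holds for almost every $v$, simultaneously for all $s$ and all $t$ in an open interval.

Since $p_v$ solves the heat equation, the Cole–Hopf calculation gives Burgers' equation
$$\partial_t\psi_v=\tfrac12\partial_s^2\psi_v+\psi_v\,\partial_s\psi_v.$$
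This is a polynomial identity in $v$ on a set of positive Lebesgue measure, so its coefficients can be compared. The coefficient of $v_j^2$ gives $b_j\partial_sb_j=0$, so $b$ does not depend on $s$. The linear terms then give $\partial_tb=(\partial_sa)b$.

Fix $t$. If $b(t)=0$, then $p_v(\cdot,t)$ does not depend on $v$. If $b(t)\ne0$, then $\partial_sa(\cdot,t)$ is constant, so $p_v(\cdot,t)$ is Gaussian with a constant variance and a mean affine in $v$. Dividing characteristic functions by that of $N(0,t)$ yields the two cases of the theorem. ■

**Proof of Theorem 4:** Subscripts on $V$ denote partial derivatives. If $H_1\equiv0$, then $\gamma$ depends only on $x_l$. If also $H_2\equiv0$, each $\gamma_j^2$ is constant, so $\gamma$ is constant and $V=\varphi(x_l)+x_l\gamma^Tx_{-l}+V_0(x_{-l})$. If also $H_3\equiv0$, then $\gamma=0$ or $\varphi$ is quadratic, and Theorem 3 gives safety.

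For the expansions, fix $x$ and put $t=\tau^2/2$. Restricting $\rho$ to the cube $x+[-1,1]^p$ changes the integrals defining $\beta(x)$ and $g^0(x)$ by $O(e^{-c/t})$ for some $c>0$. The normalizing constant is of order $t^{p/2}$ and $C(x)/t\to I$, so the restriction is negligible. We work on the cube, where all derivatives of $V$ are bounded.

Condition on $U_{-l}=v$, and put $W=U_l-\eta(v)$, $\sigma^2=EW^2$ and $\kappa_3=EW^3$. The variable $(U_l-x_l)/\sqrt t$ has density proportional to $\exp\{-d^2/2+O(\sqrt t|d|)\}$ on $|d|\le t^{-1/2}$. Hence, uniformly in $v$,
$$\eta=x_l+O(t),\quad\sigma^2=t+O(t^{3/2}),\quad EW^4=3t^2+O(t^{5/2}),\quad E|W|^j=O(t^{j/2}).$$
Integrating the derivative of $W^2-\sigma^2$ by parts, and then expanding $V_l$ about $(\eta,v)$, gives
$$\kappa_3/t=-E\{(W^2-\sigma^2)V_l\}+O(e^{-c/t})=-V_{ll}\kappa_3-t^2V_{lll}+O(t^{5/2}).$$
Therefore
$$\kappa_3=-t^3V_{lll}(x_l,v)+O(t^{7/2}).\tag{8}$$

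For $i,j\ne l$, differentiating the conditional mean twice gives
$$\partial_i\partial_j\eta=-E(WV_{ij})+E\{W(V_i-EV_i)(V_j-EV_j)\}.\tag{9}$$
The first term is $-tV_{lij}(x_l,v)+O(t^{3/2})$. For the second, use
$$V_i-EV_i=V_{li}W+\tfrac12V_{lli}(W^2-\sigma^2)+O(|W|^3+t^{3/2}),$$
with derivatives evaluated at $(\eta,v)$. Together with (8), this shows that the second term equals $t^2(V_{li}V_{llj}+V_{lli}V_{lj})(x_l,v)+O(t^{5/2})$.

If $H_1\equiv0$, then $V_{ij}$ does not depend on $u_l$, and the first term of (9) is exactly zero. If also $H_2\equiv0$, the second term is exactly $\gamma_i\gamma_j\kappa_3$. In each of the three cases, uniformly on the cube,
$$t^{-k}\nabla^2\eta(v)\to H_k(x_l,v).\tag{10}$$

Now remove the conditioning and let $D=(U_{-l}-x_{-l})/\sqrt t$. Its density converges to the standard normal density and is bounded by a constant multiple of it. Subtract from $f$ and $\eta$ their first-order Taylor polynomials at $x_{-l}$, which changes neither $R_f$ nor $R_\eta$. After division by $t$ and $t^{k+1}$ respectively, the remainders are $O(\|D\|^2)$. By (10) they converge pointwise to $\frac12D^T\nabla_{-l}^2f(x)D$ and $\frac12D^TH_k(x)D$.

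Under the standard normal law these quadratic forms are uncorrelated with $D$, and their covariance is $\frac12\operatorname{tr}\{H_k\nabla_{-l}^2f\}$. Dominated convergence gives
$$t^{-k-2}E_x(R_fR_\eta)\to\tfrac12\operatorname{tr}\{H_k(x)\nabla_{-l}^2f(x)\}.$$
As $E_x\zeta^2/t\to1$, the expansion of $\beta_l$ follows from (5).

Finally, integration by parts gives $\delta=-t\nabla V(x)+o(t)$. Taylor expansion gives $\beta\to\nabla f(x)$ and $E_xf-f(x)=\nabla f(x)^T\delta+\frac t2\Delta f(x)+o(t)$. Hence $r=\frac t2\Delta f(x)+o(t)$. Substituting in (3) and using $\beta_l=O(t^2)$ gives the expansion of $g_l^0$. ■

**Proof of Theorem 5:** For fixed $x$, the right side of (3) is analytic in $\kappa=\tau^{-2}\in(0,\infty)$. By the moment assumptions it is also continuous at $\kappa=0$, where $\rho_x=\rho$.

Suppose that $g_l^0=0$ almost everywhere for infinitely many $\kappa$ in a bounded set, and choose a convergent sequence of distinct such values. For almost every $x$, $g_l^0(x)$ vanishes along the whole sequence. It then vanishes at $\kappa=0$, by continuity if the limit is zero, and by the identity theorem and continuity otherwise.

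At $\kappa=0$, $\beta$ and $C$ are constant, $\delta(x)=EX-x$, and $-r$ is the residual of $f$ from its best affine predictor. By (3), almost everywhere,
$$\beta_l(1+\delta^TC^{-1}\delta)+r\,(C^{-1}\delta)_l=0.$$
Integrate against $\rho$. Since $r$ is orthogonal to affine functions, we obtain $\beta_l(1+p)=0$. Hence $r=0$ almost everywhere outside the hyperplane $\{(C^{-1}\delta)_l=0\}$, which is a null set. Then $f$ is affine, a contradiction. This proves the first assertion.

For the second, let $M(x)=\int w(x,u)(u-x)(u-x)^T\rho(du)$. Every $g$ with $g_l=0$ satisfies
$$\mathcal E(g)-\mathcal E(g^0)=\int(g-g^0)^TM(g-g^0)\,d\rho\ge\int\frac{(g_l^0)^2}{(M^{-1})_{ll}}\,d\rho>0,$$
and the lower bound does not depend on $g$. ■

**Proof of Theorem 6:** Put $\hat c(z)=n^{-1}\sum_jw(z,x_j)y_j^2$ and $Y_n=n^{-1}\sum_jy_j^2$. For fixed $z$, let $G,h,c$ be the expectations of $\hat G,\hat h,\hat c$. Define
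$$Q_n(z,\omega)=\hat c(z)-2\omega^T\hat h(z)+\omega^T\hat G(z)\omega,$$
and define $Q$ in the same way from $G,h,c$. The loss in (4) is $n^{-1}\sum_iQ_n\{z_i,(a_i,g(z_i))\}$. The matrix $G(z)$ is positive definite, and the minimizer $\omega^0(z)$ of $Q(z,\cdot)$ has slope part $\beta(z)$.

The quantity $w(z,u)(1+\|u-z\|^2)$ is bounded, so $\hat G,G,h,c$ are bounded. Condition on $z_1$ and separate the term $j=1$ from the other terms, which are independent of $z_1$. This gives
$$E\|(\hat G-G)(z_1)\|^2+E\|(\hat h-h)(z_1)\|^2=O(n^{-1}),\qquad E|(\hat c-c)(z_1)|\to0.\tag{11}$$

By Cramer's rule, the population version of $\hat D_l$ is $D_l=\beta_l\det G$. Multilinearity of the determinant bounds $|\hat D_l-D_l|$ by a constant times $\|\hat G-G\|+\|\hat h-h\|$. Hence $T_l=O_P(n^{-1/2})$ for $l\notin\mathcal A_\tau$. For $l\in\mathcal A_\tau$, $T_l$ converges in probability to $\|D_l\|_{L^2(\varpi)}$, which is positive because $\beta_l$ is analytic and $\varpi$ has a density.

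*No false inclusion.* Comparison with $(a,\alpha)=0$ shows that the loss at a minimizer is at most $Y_n$. By the Cauchy–Schwarz inequality, its gradient in $\alpha^{(l)}$ has norm at most $c_1\sqrt{nY_n}$ for a constant $c_1$. If $\hat\alpha^{(l)}\ne0$, this norm equals $\lambda_n\sqrt n/T_l$, so $\lambda_n\le c_1T_l\sqrt{Y_n}$. For $l\notin\mathcal A_\tau$ the probability of this event tends to zero, since $\sqrt n\lambda_n\to\infty$.

*No omission.* Let $l\in\mathcal A_\tau$. Define $m(z)=\min_\omega Q(z,\omega)$ and $m_l(z)=\min_{\omega_l=0}Q(z,\omega)$, and let $m_{n,l}$ be the analogue of $m_l$ for $Q_n$. Then $\Gamma=\int(m_l-m)\,d\varpi>0$.

By (11), $m_{n,l}(z_1)\to m_l(z_1)$ in probability. The convergence also holds in $L^1$, because $0\le m_{n,l}\le Y_n$ and $(Y_n)$ is uniformly integrable. By exchangeability and the law of large numbers, the infimum of (4) subject to $\alpha^{(l)}=0$ is at least
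$$\frac1n\sum_im_{n,l}(z_i)=\int m\,d\varpi+\Gamma+o_P(1).\tag{12}$$

We construct a better candidate. The Gaussian integral operator $L_K$ on $L^2(\varpi)$ is self-adjoint. It is injective because $K$ has a positive Fourier transform. Hence the images of bounded functions are dense in $L^2(\varpi)$.

Set $\omega^0$ to zero outside a large ball. The result is bounded, and its integrated risk is close to $\int m\,d\varpi$ because $Q(z,0)\le Ey^2$. The integrated risk is continuous in $L^2(\varpi)$. We can therefore find a bounded $a(\cdot)$ and functions $g_j=L_Kb_j$, with $b_j$ bounded and $b_j=0$ for $j\notin\mathcal A_\tau$, such that
$$\int Q\{z,(a(z),g(z))\}\,d\varpi<\int m\,d\varpi+\Gamma/2.$$

Take $a_i=a(z_i)$ and $\alpha_k^{(j)}=b_j(z_k)/n$. The resulting kernel expansions $g_{n,j}$ are uniformly bounded and satisfy $E\{g_{n,j}(z_1)-g_j(z_1)\}^2=O(n^{-1})$. By (11), the loss of this candidate converges in probability to the integral on the left. Its penalty is at most $\lambda_n\sum_{j\in\mathcal A_\tau}\|b_j\|_\infty/T_j=o_P(1)$. With probability tending to one its objective is below (12), and so $\hat\alpha^{(l)}\ne0$.

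This proves $P(\widehat{\mathcal A}=\mathcal A_\tau)\to1$. Lemma 1 gives the statement about safe variables, and consistency on exact designs. If the design is not exact, some bounded $f$ has a variable in $\mathcal A_\tau\setminus\mathcal A^*$, and consistency fails for that $f$. Theorem 2 completes the proof. ■
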